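# Accelerated random directional search with a non-Euclidean prox-structure: a proof without concentration of measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained smooth convex minimization with access only to directional derivatives. Vorontsova, Gasnikov and Gorbunov proved an accelerated rate for a method that couples a Euclidean gradient step with a non-Euclidean mirror step along a random direction. Their proof rests on an estimate, established in a separate paper, for the dual norm of a random point of the sphere. We give a short self-contained proof that needs no such estimate. The mirror step is compared with a random walk whose increments are sign vectors, and the norm of a sign vector is known exactly. The theorem follows with its original constant. The same argument shows that the logarithm in this constant can be removed.

*Keywords:* accelerated methods, convex optimization, random directional search, linear coupling, non-Euclidean prox-structure, Jensen's inequality.

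## 1. Introduction

In [1], the linear coupling scheme of [2] was adapted to an oracle that returns one directional derivative. The resulting method, ACDS, takes its mirror step in a $p$-norm geometry, $1\le p\le 2$, which is advantageous when the solution is sparse.

The analysis in [1] bounds the error of the mirror step by the squared dual norm of the gradient estimate and then averages. It therefore needs a bound on $\mathbb E[\langle s,e\rangle^2\|e\|_q^2]$, where $e$ is uniform on the sphere and $1/p+1/q=1$. That bound is proved in [3] using spherical coordinates, beta integrals, monotonicity of the digamma function, fourth moments and an optimization over the exponent. The later analyses known to us, including [4, 5] and the recent paper [6], rely on a bound of the same form.

Here we average the Bregman divergence itself, which is a convex function of the dual variable. Jensen's inequality replaces the spherical step by a Gaussian one, and a Gaussian step is a limit of small steps along sign vectors. No moment of $\|e\|_q$ enters, and all $q\in[2,\infty]$ are treated at once.

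The individual tools are classical:

- Measuring the progress of mirror descent by a conjugate function goes back to Nemirovski and Yudin [7].
- The final potential argument is the usual one for accelerated methods; see Tseng [8] and Bansal and Gupta [9].
- Passing from signs to Gaussians by the central limit theorem is a standard device (see, e.g., [10]), as is decoupling by an independent copy [11, Ch. 6].

Two earlier ideas are close to ours. Duchi et al. [12, Corollary 3] use sign vectors as the search directions themselves. For us they occur only in the proof, and the method is unchanged. It is also known that Gaussian directional steps are governed by the trace, or the trace norm, of the Hessian of the objective [13, 14]. Our lemmas exploit a similar effect for the conjugate of the prox-function. The contribution of this paper is the comparison in Lemma 2 and its use in place of [3].

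## 2. Problem statement

Let $n\ge2$. The problem is

$$f(x)\to\min_{x\in\mathbb R^n},$$

where $f$ is convex and differentiable, has a minimizer $x^*$, and satisfies $\|\nabla f(y)-\nabla f(x)\|_2\le L\|y-x\|_2$ with $L>0$. Integrating along a segment gives the usual inequality

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|_2^2. \tag{1}$$

The oracle returns $\langle\nabla f(x),e\rangle$. Throughout, $e$ is uniformly distributed on the Euclidean unit sphere. By rotation invariance and $\|e\|_2=1$, we have $\mathbb E\langle s,e\rangle^2=\|s\|_2^2/n$ for every $s\in\mathbb R^n$.

Fix $p\in[1,2]$ and its conjugate exponent $q\in[2,\infty]$. The prox-function $d:\mathbb R^n\to\mathbb R$ is continuously differentiable and 1-strongly convex in the $p$-norm. In other words, its Bregman divergence satisfies

$$V_z(x):=d(x)-d(z)-\langle\nabla d(z),x-z\rangle\ \ge\ \tfrac12\|x-z\|_p^2.$$

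Let $x_0$ be the starting point and put $\Theta=V_{x_0}(x^*)$. The main theorem of [1] states that the output $y_N$ of ACDS, run with the parameter

$$C_{n,q}=\sqrt3\,\min\{2q-1,\ 32\ln n-8\}\,n^{2/q+1},$$

satisfies

$$\mathbb E f(y_N)-f(x^*)\le\frac{4\Theta LC_{n,q}}{N^2}. \tag{2}$$

The moment bound used in [1] assumes $n\ge8$. We cover all $n\ge2$, which is the whole range where $C_{n,q}>0$.

## 3. Justification of formula (2)

We recall the method of [1], writing its parameter as $C$.

**Algorithm 1 (ACDS).** Set $y_0=z_0=x_0$. For $k=0,\dots,N-1$, draw $e_{k+1}$ uniformly from the unit sphere, independently of the past, and compute

$$
\begin{aligned}
\alpha_{k+1}&=\frac{k+2}{2LC},\qquad \tau_k=\frac2{k+2},\\
x_{k+1}&=\tau_kz_k+(1-\tau_k)y_k,\\
y_{k+1}&=x_{k+1}-\tfrac1L\langle\nabla f(x_{k+1}),e_{k+1}\rangle e_{k+1},\\
z_{k+1}&=\arg\min_{z\in\mathbb R^n}\bigl\{\alpha_{k+1}n\langle\nabla f(x_{k+1}),e_{k+1}\rangle\langle e_{k+1},z-z_k\rangle+V_{z_k}(z)\bigr\}.
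\end{aligned}
$$

Return $y_N$.

**Theorem.** *Under the assumptions of Section 2, for every $C\ge n(n^{2/q}+3)$ and every $N\ge1$,*

$$\mathbb E f(y_N)-f(x^*)\le\frac{4\Theta LC}{(N+1)^2}.$$

This contains (2). Both entries of the minimum in $C_{n,q}$ are at least 3, so

$$C_{n,q}\ge 4n^{2/q+1}\ge n(n^{2/q}+3).$$

The proof uses the Bregman divergence to $x^*$, written in the dual variable:

$$\Phi(\theta)=\max_{x\in\mathbb R^n}\{\langle\theta,x-x^*\rangle-d(x)+d(x^*)\}.$$

By strong convexity, for every $\theta$ the maximum is attained at the unique point $z$ with $\nabla d(z)=\theta$. Hence

$$\Phi(\nabla d(z))=V_z(x^*)\ge0.$$

As a finite-valued maximum of affine functions, $\Phi$ is convex and continuous. For $\theta=\nabla d(z)$ and any $v\in\mathbb R^n$, rearranging the definition gives

$$
\begin{aligned}
\Phi(\theta+v)&=\Phi(\theta)+\langle v,z-x^*\rangle+\max_x\{\langle v,x-z\rangle-V_z(x)\}\\
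&\le\Phi(\theta)+\langle v,z-x^*\rangle+\tfrac12\|v\|_q^2,
\end{aligned}\tag{3}
$$

because $\langle v,x-z\rangle\le\frac12\|v\|_q^2+\frac12\|x-z\|_p^2$.

Two lemmas describe the effect of a random step on $\Phi$. They and the theorem are proved in the Appendix.

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. For all $\theta\in\mathbb R^n$ and $t\in\mathbb R$,*

$$\mathbb E\,\Phi(\theta+t\xi)\le\Phi(\theta)+\tfrac12t^2n^{2/q}.$$

**Lemma 2.** *For all $s,z\in\mathbb R^n$ and $\theta=\nabla d(z)$,*

$$\mathbb E\,\Phi\bigl(\theta+n\langle s,e\rangle e\bigr)\le\Phi(\theta)+\langle s,z-x^*\rangle+\tfrac12(n^{2/q}+3)\|s\|_2^2.$$

The next two remarks are not used in the proof.

*Remark 1.* The constant $n^{2/q}+3$ in Lemma 2 is optimal up to the summand 3. The function $d(x)=\frac12n^{1-2/q}\|x\|_2^2$ is 1-strongly convex in the $p$-norm, and for this $d$ and $z=x^*$ the left side equals $\frac12n^{2/q}\|s\|_2^2$.

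*Remark 2.* No sharpening of the moment bound in [3] could replace Lemma 2. The matrix $\mathbb E[\|e\|_q^2ee^\top]$ is invariant under sign changes and permutations of the coordinates, so it is a multiple of the identity (compare [15, §4.4.6]). Taking its trace and using $\mathbb E\|\xi\|_q^2=n\,\mathbb E\|e\|_q^2$, we get

$$\mathbb E\|n\langle s,e\rangle e\|_q^2=\|s\|_2^2\;\mathbb E\|\xi\|_q^2.$$

Applying (3) directly to the whole step therefore gives $\mathbb E\|\xi\|_q^2$ in place of $n^{2/q}+3$. For $q=\infty$ this is asymptotic to $2\ln n$, whereas Lemma 2 gives 4. For $q=2$ it equals $n$, and the proof of the theorem then also covers the Euclidean choice $C=n^2$ mentioned in [1].

## 4. Conclusion

The rate of ACDS follows from inequality (3), the central limit theorem, Jensen's inequality and one potential estimate. The separate study of $q$-norms on the sphere is unnecessary.

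The shorter proof also gives a stronger result. For $p=1$ one may take $C=4n$ instead of $\sqrt3\,n(32\ln n-8)$. Then $\lceil4\sqrt{nL\Theta/\varepsilon}\,\rceil$ iterations suffice for expected accuracy $\varepsilon$, which saves a factor of order $\sqrt{\ln n}$. The logarithm that the usual $\ell_1$ prox-functions contribute to $\Theta$ remains. As in [1], the result concerns minimization over the whole space.

## Appendix

**Proof of Lemma 1.** Let $r_1,r_2,\dots$ be independent and uniform on $\{-1,1\}^n$. Since $\mathbb E r_j=0$ and $\|r_j\|_q^2=n^{2/q}$, inequality (3) gives

$$\mathbb E\,\Phi(\theta+hr_j)\le\Phi(\theta)+\tfrac12h^2n^{2/q}\qquad\text{for all }\theta\in\mathbb R^n,\ h\in\mathbb R.$$

Apply this $m$ times with $h=t/\sqrt m$, each time conditioning on the preceding vectors:

$$\mathbb E\,\Phi\Bigl(\theta+t\,\frac{r_1+\dots+r_m}{\sqrt m}\Bigr)\le\Phi(\theta)+\tfrac12t^2n^{2/q}.$$

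By the central limit theorem, $(r_1+\dots+r_m)/\sqrt m$ converges in distribution to $\xi$. Since $\Phi$ is continuous and nonnegative, Fatou's lemma for convergence in distribution gives the claim. ∎

**Proof of Lemma 2.** Write $s=\sigma u$ with $\sigma=\|s\|_2$ and $\|u\|_2=1$. Take standard normal variables $\gamma,\gamma'$ and a standard Gaussian vector $w$ in $u^\perp$, all independent. Then

$$\xi=\gamma u+w\qquad\text{and}\qquad\xi'=\gamma'u+w$$

are standard Gaussian in $\mathbb R^n$, and we may take $e=\xi/\|\xi\|_2$. Since $\langle s,\xi\rangle=\sigma\gamma$,

$$\gamma^2s+\sigma\gamma\,\xi'=\sigma\gamma\,\xi+\gamma\gamma's=\|\xi\|_2^2\,\langle s,e\rangle e+\gamma\gamma's.$$

The conditional mean of this vector given $e$ is $n\langle s,e\rangle e$. Indeed, $\|\xi\|_2^2$ is independent of $e$ and has mean $n$, while $\gamma'$ is independent of $(\gamma,w)$ and has mean zero. Therefore

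$$
\begin{aligned}
\mathbb E\,\Phi\bigl(\theta+n\langle s,e\rangle e\bigr)
&\le\mathbb E\,\Phi(\theta+\gamma^2s+\sigma\gamma\,\xi')\\
&\le\mathbb E\,\Phi(\theta+\gamma^2s)+\tfrac12\sigma^2n^{2/q}\\
&\le\Phi(\theta)+\langle s,z-x^*\rangle+\tfrac32\|s\|_q^2+\tfrac12\sigma^2n^{2/q}.
\end{aligned}
$$

The first step is Jensen's inequality. The second is Lemma 1, applied conditionally on $\gamma$, which is independent of $\xi'$. The third is (3). We used $\mathbb E\gamma^2=1$ and $\mathbb E\gamma^4=3$. Finally, $\|s\|_q\le\|s\|_2=\sigma$. ∎

**Proof of the theorem.** Subtracting a constant, assume $f(x^*)=0$, so that $f\ge0$. Put $A_0=0$ and $A_k=(k+1)^2/(4LC)$ for $k\ge1$, and define

$$W_k=A_kf(y_k)+V_{z_k}(x^*)\ge0.$$

Fix $k$. Abbreviate $x=x_{k+1}$, $g=\nabla f(x)$, $\alpha=\alpha_{k+1}$, $\tau=\tau_k$ and $A=A_{k+1}$. Then

$$A=LC\alpha^2,\qquad \alpha=\tau A,\qquad(1-\tau)A=\frac{k(k+2)}{4LC}\le A_k.$$

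Let $\mathbb E_k$ denote expectation given $e_1,\dots,e_k$. For the gradient step, (1) gives $f(y_{k+1})\le f(x)-\langle g,e_{k+1}\rangle^2/(2L)$, so

$$A\,\mathbb E_kf(y_{k+1})\le Af(x)-\frac{C\alpha^2}{2n}\|g\|_2^2.$$

For the mirror step, the optimality condition reads $\nabla d(z_{k+1})=\nabla d(z_k)-\alpha n\langle g,e_{k+1}\rangle e_{k+1}$. Lemma 2 with $s=-\alpha g$, together with $n^{2/q}+3\le C/n$, gives

$$\mathbb E_kV_{z_{k+1}}(x^*)\le V_{z_k}(x^*)+\alpha\langle g,x^*-z_k\rangle+\frac{C\alpha^2}{2n}\|g\|_2^2.$$

Add the two inequalities. The terms with $\|g\|_2^2$ cancel. Since $x+\tau(x^*-z_k)=\tau x^*+(1-\tau)y_k$, two uses of the convexity of $f$ give

$$
\begin{aligned}
\mathbb E_kW_{k+1}-V_{z_k}(x^*)
&\le A\bigl(f(x)+\langle g,\tau(x^*-z_k)\rangle\bigr)\\
&\le Af\bigl(\tau x^*+(1-\tau)y_k\bigr)\\
&\le(1-\tau)Af(y_k)\ \le\ A_kf(y_k).
\end{aligned}
$$

Thus $\mathbb E_kW_{k+1}\le W_k$, and so $A_N\,\mathbb Ef(y_N)\le\mathbb EW_N\le W_0=\Theta$. ∎

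## References

1. E. A. Vorontsova, A. V. Gasnikov, E. A. Gorbunov. Accelerated directional search with non-Euclidean prox-structure. arXiv:1710.00162.
2. Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.
3. E. A. Gorbunov, E. A. Vorontsova, A. V. Gasnikov. On the upper bound for the expectation of the norm of a vector uniformly distributed on the sphere and the phenomenon of concentration of uniform measure on the sphere. *Math. Notes* 106 (2019), 11–19. arXiv:1804.03722.
4. E. Gorbunov, P. Dvurechensky, A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. arXiv:1802.09022.
5. P. Dvurechensky, E. Gorbunov, A. Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. arXiv:1804.02394.
6. E. Gbaguidi, J. Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965.
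7. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
8. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
9. N. Bansal, A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing* 15(4) (2019), 1–32.
10. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97 (1975), 1061–1083.
11. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
12. J. C. Duchi, M. I. Jordan, M. J. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory* 61 (2015), 2788–2806.
13. S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
14. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
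15. A. S. Berahas, L. Cao, K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.
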